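# A First-Moment Proof of Enhanced Gaussian Initialization for VQE

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian initialization is a standard way to keep the gradients of a deep variational quantum eigensolver (VQE) from vanishing. Peng et al. combined it with one layer of random single-qubit gates, and showed that for a local Hamiltonian the mean squared partial derivatives of an $L$-layer ansatz are $\Omega(1/L)$. Bounds of this kind are usually proved by carrying second moments through the circuit and controlling the cross terms between Pauli strings. We give a three-step proof that needs only the first moment of the circuit. The average output state is an explicit product state, whatever the entangling layers are. Differentiating its energy in the width of one Gaussian bounds the gradient from below. What remains is the mean square of a polynomial in independent Bloch vectors. The resulting constant is explicit and depends only on the variance scale, the locality, and the terms acting on the qubit in question.

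## 1 Introduction

The VQE [2] searches for a ground state by minimizing the energy of a parameterized circuit. If a deep circuit is initialized uniformly at random, its gradients can be exponentially small, a phenomenon known as a *barren plateau* [3]. Zhang et al. [4] showed that Gaussian angles with variance of order $1/L$ avoid this when the observable is a single local Pauli string.

A physical Hamiltonian is a sum of Pauli strings, and their contributions to a derivative may cancel. Peng et al. [1] therefore append a layer of random single-qubit gates. Their Theorem 1, *Enhanced Gaussian Initialization*, gives a lower bound of order $1/L$ on the mean squared partial derivatives for local Hamiltonians, and it underlies the training data of their TITAN framework. The quantity being bounded is quadratic in the state, so the established approach follows pairs of Pauli strings through every layer [4, 5, 6]. Is that necessary?

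We show that it is not. The correlation between an angle and the derivative in that angle is linear in the state, and it can be computed exactly. The Cauchy–Schwarz inequality then removes the entire trainable circuit from the problem, for all terms of the Hamiltonian at once. The complete proof is Appendix A, and it invokes no earlier result on barren plateaus. Appendix B contains two complements that the proof does not need.

## 2 Background and Related Works

**Local Hamiltonians** Write an $N$-qubit Hamiltonian as $H=\sum_P\alpha_PP$, where $P=P_1\otimes\dots\otimes P_N$ ranges over Pauli strings and $\operatorname{supp}P=\{m:P_m\ne I\}$. A *term* is a string with $\alpha_P\neq0$, and $H$ is *$k$-local* if every term has $|\operatorname{supp}P|\le k$. A term is *maximal* if its support is not strictly contained in that of another term. Let $\mathcal T_n$ be the set of terms acting on qubit $n$, and put

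$$
w_n=\sum_{P\in\mathcal T_n,\ P\text{ maximal}}\alpha_P^2 .
$$

A term of $\mathcal T_n$ with support of largest size is maximal, so $w_n>0$ whenever $H$ acts on qubit $n$.

**The ansatz** Let $R_A(\theta)=e^{-i\theta A/2}$. The circuit and cost function of [1] are

$$
U(\boldsymbol\theta)=M\,(CZ_1V_1V_2)\cdots(CZ_LV_{2L-1}V_{2L}),\qquad
f(\boldsymbol\theta)=\langle0|U(\boldsymbol\theta)^\dagger HU(\boldsymbol\theta)|0\rangle. \tag{1}
$$

Each $CZ_\ell$ is an arbitrary product of CZ gates. The layer $V_q$ rotates each qubit $m$ by its own angle $\theta^{(q,m)}$. In [1] these rotations are written as $R_Y$; we allow each to be $R_X$ or $R_Y$. The final layer is $M=U_1\otimes\dots\otimes U_N$, with the $U_m$ drawn independently and uniformly from the six gates

$$
R_Z(\pm\phi),\qquad R_Y(\phi)R_X(\pm\phi),\qquad R_X(\phi)R_Y(\pm\phi).
$$

The value in [1] is $\phi=\pi/4$. That paper also describes these gates as Clifford, which they are in the convention $R_A(\theta)=e^{-i\theta A}$ of [4]. To cover both readings we allow $\phi\in\{\pi/4,\pi/2\}$. For the trainable gates, changing convention only rescales the angles by $2$.

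**Related works** Earlier arguments fall into three groups.

*(i) Second moments.* Zhang et al. [4] treat one Pauli string. Wang et al. [5] treat sums with unit coefficients under small uniform angles, by showing that the cross terms stay nonnegative through the layers. Shi and Shang [6] make cross terms vanish with a Gaussian mixture in the last block. The proof in [1] is deferred to an appendix that is absent from the arXiv source and that we have not seen, so our comparison of methods is with [4, 5, 6].

*(ii) First moments.* Kulshrestha et al. [7] describe how an averaged rotation damps Pauli operators, which is the one-gate computation in our Step i. They use it as a diagnostic and point out that it is not by itself a gradient guarantee. Mhiri et al. [8] bound the variance of the loss by averaging out parameters.

*(iii) Variance inequalities.* The inequality behind our Step ii is a classical Gaussian lower bound; see Cacoullos [9]. The closest use we know is by De Luca et al. [10], who apply it through Stein's lemma to IQP Born machines and assume that the resulting sum does not cancel. Our Step iii rules out such cancellation by Hoeffding's orthogonal decomposition [11].

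None of these tools is new. Our contribution is to observe that together they prove the theorem of [1], with no second moment of the trainable circuit.

## 3 “Product-State” Phenomenon and Enhanced Gaussian Initialization

We first describe the mechanism and then state the theorem.

### 3.1 Phenomenon of the Product Mean State

The output of (1) is typically entangled, but its average over the angles is not. On average, a rotation by a centered Gaussian angle only shrinks the $Z$ component of a diagonal qubit state, and a CZ gate does nothing to a diagonal state. The mean state therefore stays a diagonal product state until $M$ is applied.

Varying the width of a single Gaussian in this description gives, for every fixed $M$, the identity

$$
\mathbb E_{\boldsymbol\theta}\big[\theta^{(j,n)}\,\partial_{\theta^{(j,n)}}f\big]
=-\gamma^2\,\mathbb E_{\boldsymbol\theta}\langle0|U^\dagger H_nU|0\rangle,
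\qquad H_n=\sum_{P\in\mathcal T_n}\alpha_PP,
$$

where $\gamma^2$ is the variance of the angles. So the derivative cannot be small unless the mean energy at qubit $n$ is small. The random layer $M$ keeps that energy away from zero in mean square.

### 3.2 The Gradient Bound

The following theorem is proved in Appendix A. Throughout, $\sigma=1/23$.

**Theorem 1 (Enhanced Gaussian Initialization).** *Let $H$ be a $k$-local Hamiltonian that acts on qubit $n$. In the ansatz (1), draw the angles from $\mathcal N(0,\gamma^2)$, independently of each other and of $M$. Then for every $j\in\{1,\dots,2L\}$,*

$$
\mathbb E_{\boldsymbol\theta,U_1,\dots,U_N}\big[(\partial_{\theta^{(j,n)}}f)^2\big]\ \ge\ \gamma^2\big(\sigma e^{-2L\gamma^2}\big)^k\,w_n. \tag{2}
$$

*In particular, for $\gamma^2=c/L$ with any constant $c>0$, the right side equals $c\,\sigma^ke^{-2ck}w_n/L=\Theta(1/L)$.*

This is Theorem 1 of [1] with an explicit constant, which involves neither $N$, nor $j$, nor the CZ layers. Summing over $j$ and $n$ gives $\mathbb E\|\nabla f\|^2\ge2c\,\sigma^ke^{-2ck}\sum_nw_n$ at every depth. The assumption that $H$ acts on qubit $n$ is implicit in [1] and cannot simply be omitted. If $H$ acts neither on $n$ nor on its neighbors in $CZ_1$, then $f$ does not depend on $\theta^{(1,n)}$.

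The same proof also gives a bound in which every term counts, maximal or not.

**Corollary 2.** *Inequality (2) remains true with $w_n$ replaced by $8^{-k}\big(\sum_{P\in\mathcal T_n}|\alpha_P|\big)^2/|\mathcal T_n|$.*

The statement in [1] writes the variance as $\mathcal O(1/L)$, and the discussion after it takes $\gamma^2=c/L$, as we have done. For the gates exactly as printed there, with entanglers of bounded degree, first moments also cover all smaller variances.

**Proposition 3.** *In Theorem 1, suppose that $\phi=\pi/4$, that all trainable gates are $R_Y$, and that qubit $n$ shares CZ gates with at most $\Delta$ other qubits over the whole circuit. Then for $0\le\gamma^2\le c/L$,*

$$
\mathbb E\big[(\partial_{\theta^{(j,n)}}f)^2\big]\ge\sigma^ke^{-2c(k+\Delta)}w_n .
$$

Constant lower bounds under other small-angle conditions were obtained by Park et al. [12]. Appendix B proves both complements. It also shows that for $\phi=\pi/2$, or for unbounded degree, the $1/L$ bound can fail when $\gamma^2\ll1/L$. In the generality of Theorem 1, the variance condition must therefore be read as $\gamma^2=\Theta(1/L)$.

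## 4 Examples

**Heisenberg and Ising chains** For the two spin models studied in [1], take $k=2$ and $\gamma^2=1/(4L)$. The bound (2) becomes $\sigma^2w_n/(4eL)$. At an interior qubit of the Heisenberg chain with couplings $J_x,J_y,J_z$, we have $w_n=2(J_x^2+J_y^2+J_z^2)$. At an interior qubit of the transverse-field Ising chain with coupling $J\ne0$, we have $w_n=2J^2$.

**Cancellation between terms** One cannot replace $w_n$ by $\sum_{P\in\mathcal T_n}\alpha_P^2$ with a constant independent of $H$ and $N$. Fix $L$ and $\gamma>0$, use nearest-neighbor CZ layers on a chain, and let $B=\{1+(2L+1)i:1\le i\le b\}$. Let $z_m$ be the expectation of $Z_m$ in the output state. By (3) and the Bloch vectors listed in Appendix A, all $z_m$ have the same mean $\mu>0$. Take

$$
H=\frac1b\sum_{m\in B}Z_1(Z_m-\mu I).
$$

The light cones of the qubits in $\{1\}\cup B$ are disjoint. Hence $f=z_1\cdot b^{-1}\sum_{m\in B}(z_m-\mu)$, and these $z_m$ are independent. Since $|\partial_{\theta^{(j,1)}}z_1|\le1$, we get $\mathbb E[(\partial_{\theta^{(j,1)}}f)^2]\le1/b$, although $Z_1$ has the fixed coefficient $-\mu$. Here $w_1=1/b$, so (2) has the right order in $b$.

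## 5 Conclusion

Enhanced Gaussian initialization follows from an exact formula for the mean state, one application of Cauchy–Schwarz, and the positivity of a $3\times3$ covariance matrix. The argument works for arbitrary diagonal entanglers. With a different $\sigma$, it also works for any distribution of the $U_m$ under which the Bloch vector of $U_m|0\rangle$ is not confined to a plane. Like the original theorem, it concerns only the initial point of training, and its constant deteriorates exponentially with the locality $k$.

## Appendix A Proof of Theorem 1

Write $\partial=\partial_{\theta^{(j,n)}}$ and $t=e^{-L\gamma^2}$. Let $r_m=(r_m(X),r_m(Y),r_m(Z))$ be the Bloch vector of $U_m|0\rangle$. In Steps i and ii, $M$ is fixed.

**(Step i) The mean state.** For the moment, give each angle $\theta^{(q,m)}$ its own standard deviation $s_{q,m}$. If $\theta\sim\mathcal N(0,s^2)$, then $\mathbb E\sin\theta=0$ and $\mathbb E\cos\theta=e^{-s^2/2}$. So averaging an $R_X$ or $R_Y$ gate sends $I+\tau Z$ to $I+e^{-s^2/2}\tau Z$. CZ gates fix every diagonal matrix.

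The angles are independent, so we may average gate by gate, starting from $|0\rangle\langle0|=\bigotimes_m\frac12(I+Z)$. The mean state before $M$ is $\bigotimes_m\frac12(I+t_mZ)$, where $t_m=\exp(-\frac12\sum_qs_{q,m}^2)$. After $M$, it is the product state with Bloch vectors $t_mr_m$. Therefore

$$
\mathbb E_{\boldsymbol\theta}f=\sum_P\alpha_P\prod_{m\in\operatorname{supp}P}t_m\,r_m(P_m). \tag{3}
$$

**(Step ii) Differentiating in the width.** Write $\theta^{(j,n)}=s_{j,n}\xi$ with $\xi$ standard normal. Differentiate (3) in $s_{j,n}$, which is allowed under the expectation because $\partial f$ is bounded, and then set all widths equal to $\gamma$. On the right only $t_n$ varies, and its derivative is $-\gamma t_n$. With $v_m=t\,r_m$, we obtain

$$
\mathbb E_{\boldsymbol\theta}[\xi\,\partial f]=-\gamma g,\qquad
g=\sum_{P\in\mathcal T_n}\alpha_P\prod_{m\in\operatorname{supp}P}v_m(P_m).
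$$

Since $\mathbb E\xi^2=1$, Cauchy–Schwarz gives

$$
\mathbb E_{\boldsymbol\theta}[(\partial f)^2]\ge\gamma^2g^2. \tag{4}
$$

**(Step iii) Averaging over $M$.** The six equally likely values of $r_m$ are

$$
(0,0,1)\ \text{(twice)},\qquad(\sin\phi\cos\phi,\ \mp\sin\phi,\ \cos^2\phi),\qquad(\pm\sin\phi,\ -\sin\phi\cos\phi,\ \cos^2\phi).
$$

They are not coplanar, so their covariance matrix $\Sigma$ is positive definite. Explicitly,

$$
\Sigma=\frac1{36}\begin{pmatrix}8&1&-1\\1&8&1\\-1&1&2\end{pmatrix}\quad(\phi=\pi/4),
\qquad
\Sigma=\operatorname{diag}\big(\tfrac13,\tfrac13,\tfrac29\big)\quad(\phi=\pi/2).
$$

The first matrix has eigenvalues $\frac14$ and $(9\pm\sqrt{33})/72$, so $\Sigma\succeq\sigma I$ in both cases.

Substitute $v_m=\mathbb Ev_m+u_m$ and expand:

$$
g=\sum_P\hat\alpha_P\prod_{m\in\operatorname{supp}P}u_m(P_m).
$$

Each monomial here arises from a term in $\mathcal T_n$ by deleting zero or more factors. Thus it has degree at most $k$, and $\hat\alpha_P=\alpha_P$ for every maximal $P\in\mathcal T_n$.

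The $u_m$ are independent and centered, so monomials with different supports are orthogonal. The monomials with a given support $S$, where $|S|\le k$, have Gram matrix $(t^2\Sigma)^{\otimes|S|}\succeq(\sigma t^2)^kI$. Hence

$$
\mathbb E_M[g^2]\ \ge\ (\sigma t^2)^k\sum_P\hat\alpha_P^2\ \ge\ (\sigma t^2)^kw_n. \tag{5}
$$

Averaging (4) over $M$ and applying (5) proves (2). ∎

## Appendix B Complements

**Proof of Corollary 2** At most $2^k|\mathcal T_n|$ of the $\hat\alpha_P$ are nonzero. Substituting back $u_m=v_m-\mathbb Ev_m$ turns each monomial into at most $2^k$ monomials with coefficients in $[-1,1]$. So $\sum_{P\in\mathcal T_n}|\alpha_P|\le2^k\sum_P|\hat\alpha_P|$, and Cauchy–Schwarz gives

$$
\Big(\sum_{P\in\mathcal T_n}|\alpha_P|\Big)^2\le8^k\,|\mathcal T_n|\sum_P\hat\alpha_P^2 .
$$

Now use (4) and the first inequality of (5). ∎

**Proof of Proposition 3** We compute the mean derivative of the state gate by gate, as in Step i. Put $\lambda=e^{-\gamma^2/2}$, so that $t=\lambda^{2L}\ge e^{-c}$. Differentiating and then averaging the gate $(j,n)$ sends $I+\tau Z$ to $\lambda\tau X$. From then on the operator is a tensor product of a multiple of $X$ on qubit $n$ and factors $\frac12(a_mI+b_mZ)$ on the other qubits. Indeed:

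- An averaged $R_Y$ gate fixes $I$ and multiplies $X$ and $Z$ by $\lambda$.
- A CZ gate between $n$ and $m$ exchanges $a_m$ and $b_m$.
- Any other CZ gate does nothing.

Just before $M$, the factor on qubit $n$ is $\frac t2X$. All $a_m,b_m$ lie in $[t,1]$, and $a_m=1$ with at most $\Delta$ exceptions. Define $x_n\in\mathbb R^3$ by $U_nXU_n^\dagger=x_n\cdot(X,Y,Z)$. Then

$$
\mathbb E_{\boldsymbol\theta}[\partial f]=\sum_{P\in\mathcal T_n}\beta_P\,x_n(P_n)\prod_{m\in\operatorname{supp}P\setminus\{n\}}r_m(P_m),
$$

where the coefficients

$$
\beta_P=\alpha_P\,t\prod_{m\in\operatorname{supp}P\setminus\{n\}}b_m\prod_{m\notin\operatorname{supp}P}a_m
$$

do not depend on $M$ and satisfy $|\beta_P|\ge t^{k+\Delta}|\alpha_P|$.

With $h=1/\sqrt2$, the six values of $x_n$ are $(h,\pm h,0)$, $(h,0,-h)$ twice, and $(h,\pm\frac12,\mp\frac12)$. Hence

$$
\mathbb E[x_nx_n^{\mathsf T}]=\frac1{12}\begin{pmatrix}6&0&-2\\0&3&-1\\-2&-1&3\end{pmatrix}\succeq\frac1{12}I\succeq\sigma I .
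$$

The first inequality holds because the integer matrix minus $I$ has leading minors $5,10,7$.

Repeat Step iii, centering only the $r_m$ with $m\neq n$. Every support contains $n$, so two different supports differ at a centered vector and their monomials remain orthogonal. The Gram matrix for a support $S$ is $\mathbb E[x_nx_n^{\mathsf T}]\otimes\Sigma^{\otimes(|S|-1)}\succeq\sigma^kI$. By Jensen's inequality,

$$
\mathbb E[(\partial f)^2]\ge\mathbb E_M\big[(\mathbb E_{\boldsymbol\theta}\partial f)^2\big]\ge\sigma^kt^{2(k+\Delta)}w_n .\qquad∎
$$

**Failure at smaller variances** Let $H=X_1$ and $n=1$, with all trainable gates $R_Y$. Let $CZ_1$ join qubit $1$ to every other qubit, and let the remaining CZ layers be empty. With $\psi_m=\sum_q\theta^{(q,m)}\sim\mathcal N(0,2L\gamma^2)$,

$$
f=r_1(X)\cos\psi_1+x_1(X)\sin\psi_1\prod_{m\ge2}\cos\psi_m ,
$$

and so

$$
\mathbb E[(\partial f)^2]\le4L\gamma^2+2\,\mathbb E[x_1(X)^2]\,\big(\mathbb E\cos^2\psi_1\big)^{N-1}.
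$$

If $\phi=\pi/2$, all six gates send $X$ to $\pm Y$ or $\pm Z$, so the last term vanishes already for $N=1$. If $\phi=\pi/4$ and $\gamma>0$, it tends to zero as $N\to\infty$. In either case, taking $\gamma^2=L^{-3}$ and a suitable $N$ gives a mean squared derivative of only $\mathcal O(L^{-2})$.
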